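# Beyond the mixture estimator: faster than root-$n$ estimation from the Gibbs sampler, and its minimax rate

Claude

*Autonomous unpublished manuscript*

## Summary

We consider a systematic scan Gibbs sampler whose forward operator has norm less than one, and whose conditional densities and unnormalized target can be evaluated. An explicit correction to the Rao–Blackwellized mixture estimator, computed from the same run, is shown to have error $o_p(n^{-1/2})$ for every square integrable function of one component. No smoothness is needed. For trace-class data augmentation with canonical correlations $\gamma_j$, the mean squared error for a function bounded by one is at most a universal multiple of $n^{-2}\sum\gamma_j^2/(1-\gamma_j^2)^2$. We also determine, up to universal constants, the minimax mean squared error for bounded functions under stationary data augmentation. This is done for every sequence of bounds on the canonical correlations and every run length exceeding the relaxation time. The correction uses of order $n^2$ density evaluations. Under a second moment condition, linear-time versions make the product of variance and cost arbitrarily small.

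*Some key words:* Canonical correlation; Control variate; Data augmentation; Minimax risk; Mixture estimator; Rao–Blackwellization; Trace class.

## 1. Introduction

Data augmentation (Tanner & Wong, 1987) draws alternately from the two conditional distributions of a density $\pi(x,y)$. Let $\mu=E_\pi\{t(x)\}$ and $s(y)=E_\pi\{t(x)\mid y\}$. The empirical estimator of $\mu$ averages the values $t(x_i)$, and the mixture estimator of Gelfand & Smith (1990) averages the values $s(y_i)$. Liu, Wong & Kong (1994) proved that the mixture estimator has the smaller variance, and that no convex combination of the two improves on it. Their comparison leaves two larger questions.

*Can the root-$n$ rate be improved?* Both estimators use each draw once. Yet the user of a Gibbs sampler can usually evaluate $\pi(x_i\mid y_j)$ for all $i$ and $j$. We show that these values contain enough information to cancel the whole first-order error of the mixture estimator. This holds for any number of components and any square integrable $t$, provided that the forward operator has norm less than one (Theorem 4·2). The mixture estimator then has asymptotic relative efficiency zero, unless it is exact. If $s$ is unavailable, reweighting the draws still gives an asymptotic variance no larger than that of independent sampling (Corollary 4·1).

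*What is the best possible accuracy?* For data augmentation, the answer is given by the covariance structure. Let $\gamma_1\geq\gamma_2\geq\cdots$ bound the canonical correlations between functions of $x$ and of $y$, and put $\tau_j=1/(1-\gamma_j^2)$. For $|t|\leq1$ and $n\geq\tau_1$, the minimax mean squared error from a few independent stationary runs of length $n$ is, within universal constants,

$$
\frac1{n^2}\sum_{j=1}^{J}\gamma_j^2\tau_j^2,\qquad J=\min\{m:\tau_1+\cdots+\tau_m\geq n\}. \tag{1}
$$

The competing estimators may know $\pi$ completely, but see $t$ and $s$ only at the sampled points (Theorem 5·1). When the full series converges, an estimator with no tuning parameter attains (1) for large $n$.

Rao–Blackwellization and control variates with fixed bases change the constant in the root-$n$ rate (Dellaportas & Kontoyiannis, 2012; Berg, Zhu & Clayton, 2019; Robert & Roberts, 2021). Faster rates from Markov chain output are known under smoothness conditions on the density and the integrand (Azaïs, Delyon & Portier, 2018; Oates et al., 2019). For independent draws, they follow from kernel quadrature (Bach, 2017) or from a growing supply of control variates (Portier & Segers, 2019).

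The closest earlier work is that of Kong et al. (2003) and Tan (2008). They weight each draw by the ratio of the target to an average of transition densities, a ratio used as a diagnostic by Ritter & Tanner (1992). They observed the rate $n^{-1}$ for the normalizing constant, and reduced variances for expectations. The idea of using all pairs of draws is theirs. Our weights are linear in the transition densities, which gives an exact error identity. To our knowledge, the finite-sample bounds, the result with no moment condition on the densities, and the minimax rates are new.

The improvement has a threshold. It is guaranteed once the logarithm of the effective sample size exceeds the typical value of the information density between $x$ and $y$. In high dimensions this can require a very long run. Theorem 5·2 shows that, in the worst case, no estimator avoids the threshold.

Section 2 contains two preliminary lemmas. Section 3 treats trace-class data augmentation, and § 4 the general Gibbs sampler. Optimality is studied in § 5 and computing cost in § 6. The last section gives an example.

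## 2. Preliminaries

All spaces are standard Borel, and the target has a density with respect to a product measure. We write the output as a Markov sequence $y_1,x_1,y_2,x_2,\ldots$ in which the pairs $(x_i,y_i)$ are stationary with density $\pi(x,y)$. There are two cases.

*Case* [1]: *data augmentation.* Here $x_i$ is drawn from $\pi(x\mid y_i)$, and $y_{i+1}$ from $\pi(y\mid x_i)$.

*Case* [2]: *a systematic scan of $d$ components.* Here $y_i$ and $x_i$ are the states before and after the $i$th scan, so $y_{i+1}=x_i$. Both marginals equal the target, and $\pi(x\mid y)$ is a product of $d$ conditional densities. If $t$ depends only on the component visited first, $s$ is its usual conditional expectation given the others. For a function of another component, let the scan begin there.

We write $E_\pi$ for expectation under $\pi(x,y)$, and $E_0$ for expectation under $\pi(x)\pi(y)$. Let $q(x)=Z\pi(x)$ be known, with $Z$ unknown. In Case [1], $q$ is the unnormalized joint density divided by $\pi(y\mid x)$. Put

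$$
k(x,y)=\frac{\pi(x,y)}{\pi(x)\pi(y)},\qquad k^*(x,y)=\frac{\pi(x\mid y)}{q(x)}=\frac{k(x,y)}Z .
$$

Thus $k^*$ is computable, and $E_0(kh)=E_\pi(h)$ for any integrable $h$.

Let $\gamma$ be the maximal correlation between $x_1$ and $y_1$, which is the norm of the forward operator. We assume throughout that $\gamma<1$, and call $\tau=1/(1-\gamma^2)$ the relaxation time. For a Gibbs sampler, this assumption is equivalent to a spectral gap and does not depend on the visiting order (Chlebicka, Łatuszyński & Miasojedow, 2025; Mak & Hobert, 2026).

A segment consists of $n$ consecutive pairs. For segments $A$ and $B$, let $\bar h_A$ be the average of $h$ over $A$, and let

$$
\bar h_{AB}=n^{-2}\sum_{j\in A}\sum_{i\in B}h(x_i,y_j).
$$

We call $h$ degenerate if it integrates to zero against each marginal separately. The letters $C$ and $c$ denote positive universal constants.

**Lemma 2·1.** *For any $h(x,y)$, $\operatorname{var}(\bar h_A)\leq5\tau n^{-1}\operatorname{var}_\pi(h)$. If $h$ is degenerate and $A$, $B$ are independent, then $E(\bar h_{AB}^2)\leq25\tau^2n^{-2}E_0(h^2)$.*

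*Proof.* Two pairs at lag $r\geq1$ are separated by $r-1$ transitions from $y$ to $x$, so their maximal correlation is at most $\gamma^{r-1}$. The first claim follows from $1+2/(1-\gamma)\leq5\tau$. For the second, apply the first over $A$ with $B$ fixed, and then over $B$ with $y$ fixed. □

The next lemma allows one run to be cut into nearly independent segments. Let $\beta(g)$ be the total variation distance between the law of $(x_0,y_{g+1})$ and the product of its marginals. By the Markov property, it is also the distance from independence of the past and the future when $g$ pairs are skipped.

**Lemma 2·2.** *If $\operatorname{pr}_\pi(k>M)\leq\frac12$, then $\beta(g)\leq CM\exp(-cg/\tau)$.*

*Proof.* Since $\operatorname{pr}_\pi(k\leq M)\leq M$, we have $M\geq\frac12$. Let $\ell=\lceil3\tau\rceil+1$, $m=\lfloor g/(2\ell)\rfloor$ and $H=\{k>M\}$. The $\ell$-step operator $T$ of the chain of pairs has norm at most $\gamma^{\ell-1}\leq\frac14$ on functions of mean zero. Hence $\|1_HT1_H\|\leq\frac34$, and the pairs at times $\ell,2\ell,\ldots,m\ell$ all lie in $H$ with probability at most $(\frac34)^m$.

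Split the remaining event according to the first $j\leq m$ for which the pair at time $j\ell$ is outside $H$. On this part, $(x_0,x_{j\ell})$ has density at most $M$ relative to the product of its marginals. At least $g/2$ transitions from $y$ to $x$ remain before $y_{g+1}$. The corresponding density of $(x_0,y_{g+1})$ is therefore within $M\gamma^{g/2}$, in $L^2$, of its average over $y_{g+1}$.

Summing the parts gives $\beta(g)\leq mM\gamma^{g/2}+(\frac34)^m$. Finally, use $\gamma^2\leq e^{-1/\tau}$ and $\tau\leq\ell\leq5\tau$. □

## 3. Data augmentation

### 3·1. *The cross estimator*

Take two segments $A$ and $B$. Give each draw in $B$ the weight that the mixture approximation from $A$ assigns to it, relative to the target:

$$
w_i=\sum_{j\in A}k^*(x_i,y_j),\qquad W=\frac{\sum_{i\in B}w_it(x_i)}{\sum_{i\in B}w_i}, \tag{2}
$$

with $W=0$ if all weights vanish.

**Definition 1.** *The cross estimator is $\check\mu=\bar s_A+\bar t_B-W$.*

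The first term is the mixture estimator from $A$. The difference $W-\bar t_B$ estimates its error.

For any $t$, define the degenerate function

$$
h_t(x,y)=k(x,y)t(x)-t(x)-s(y)+\mu,
$$

and let $R(t)$ be its average over $A\times B$. In particular, $R(1)$ is the average of $k-1$.

**Lemma 3·1.** *The error of the cross estimator is $\check\mu-\mu=WR(1)-R(t)$.*

*Proof.* Let $U(t)$ be the average of $kt$ over $A\times B$. Then $U(t)=\bar t_B+\bar s_A-\mu+R(t)$, which is the decomposition of Hoeffding (1948), and $U(1)=1+R(1)$. Substitute both into the identity $U(t)=WU(1)$. □

Only degenerate terms remain, and the unknown $Z$ has left no random denominator.

### 3·2. *Covariance structure*

Consider Case [1], and suppose that the operator $t\mapsto s$ is compact. There are then orthonormal functions $e_j(x)$ and $f_j(y)$ of mean zero, and canonical correlations $\gamma=\gamma_1\geq\gamma_2\geq\cdots$, such that

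$$
E_\pi(e_j\mid y)=\gamma_jf_j,\qquad E_\pi(f_j\mid x)=\gamma_je_j .
$$

We complete the $e_j$ to a basis of the functions of mean zero. The added functions have $\gamma_j=0$ and are listed last. Put

$$
\tau_j=\frac1{1-\gamma_j^2},\qquad \Psi_J=\sum_{j\leq J}\gamma_j^2\tau_j^2,\qquad \Psi=\Psi_\infty .
$$

We have $\Psi<\infty$ exactly when $E_0(k^2)<\infty$, that is, when the marginal chains are of trace class. In that case $k=1+\sum\gamma_je_jf_j$ in mean square (Lancaster, 1958). This property has been verified for a number of samplers in common use (Khare & Hobert, 2011; Chakraborty & Khare, 2019).

**Lemma 3·2.** *Let $|t|\leq1$, $J\leq\infty$ and $\Psi_J<\infty$, and put*

$$
h(x,y)=\sum_{j\leq J}\gamma_jf_j(y)\{t(x)e_j(x)-E_\pi(te_j)\}.
$$

*If $A$ and $B$ are independent, then $E(\bar h_{AB}^2)\leq4\Psi_J/n^2$.*

*Proof.* Write $T_{jl}=E_\pi(te_je_l)$, so that $h=\sum_{j\leq J}\sum_l\gamma_jT_{jl}f_je_l$. The $f_j$ are eigenfunctions of the $y$ chain with eigenvalues $\gamma_j^2$. Their averages over $A$ are therefore uncorrelated, with variances at most $2\tau_j/n$. The same holds for the $e_l$ over $B$. With $a_j=\gamma_j^2\tau_j=\tau_j-1$, we obtain

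$$
E(\bar h_{AB}^2)\leq\frac4{n^2}\sum_{j\leq J}\sum_l(a_j+a_ja_l)T_{jl}^2 .
$$

For $l>J$, use $a_ja_l\leq a_j^2$. For $l\leq J$, use $2a_ja_l\leq a_j^2+a_l^2$ and the symmetry of $T$. The double sum is then at most

$$
\sum_{j\leq J}(a_j+a_j^2)\sum_lT_{jl}^2 .
$$

Now $a_j+a_j^2=\gamma_j^2\tau_j^2$, and $\sum_lT_{jl}^2\leq E_\pi(t^2e_j^2)\leq1$. □

**Theorem 3·1.** *Consider stationary data augmentation with $\Psi<\infty$, and let $|t|\leq1$. If $A$ and $B$ are independent runs of length $n$, then*

$$
E(\check\mu-\mu)^2\leq16\Psi/n^2 .
$$

*If they are the first and last thirds of one run of length $3n$, the bound holds with $21$ in place of $16$.*

*Proof.* When $J=\infty$, the function in Lemma 3·2 is $h_t$. Since $|W|\leq1$, Lemma 3·1 gives $|\check\mu-\mu|\leq|R(1)|+|R(t)|$, and the first bound follows.

In a single run, the variables used from the two segments are linked only through $(x_{2n+1},y_n)$. Relative to independence, this pair has density $1+\sum\gamma_j^{2n+3}e_jf_j$. Its total variation distance from independence is at most

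$$
\tfrac12\sum_j\gamma_j^{2n+3}\leq\tfrac12\sum_j\gamma_j^2e^{-n/\tau_j}\leq2e^{-2}\Psi/n^2 .
$$

The squared error never exceeds $16$, and $32e^{-2}<5$. □

For independent runs, the average of $k^*$ over $A\times B$ is also an unbiased estimator of $1/Z$, with relative variance at most $4\Psi/n^2$. It is a doubly averaged form of the identity used by Chib (1995).

The limiting distribution is available for unbounded functions as well. Let $v_j=(1+\gamma_j^2)/(1-\gamma_j^2)$.

**Theorem 3·2.** *Suppose $E_0\{k^2(1+t^2)\}<\infty$. Under either design of Theorem 3·1, $n(\check\mu-\mu)$ converges in distribution to*

$$
\sum_{j,l}\gamma_j(v_jv_l)^{1/2}E_\pi\{(t-\mu)e_je_l\}\,\xi_j\eta_l, \tag{3}
$$

*where the $\xi_j$ and $\eta_l$ are independent standard normal variables.*

*Proof.* By the total variation bound just proved, we may take the segments to be independent. Lemma 3·1 gives

$$
\check\mu-\mu=(W-\mu)R(1)-R(t-\mu).
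$$

Here $W=U(t)/U(1)\to\mu$ in probability and $nR(1)=O_p(1)$, so only the last term matters.

Expand $h_{t-\mu}$ in the products $f_je_l$. For any finite number of terms, the central limit theorem for reversible chains with a spectral gap gives the corresponding part of (3), whose law is symmetric. By Lemma 2·1, the other terms contribute an arbitrarily small second moment to $nR(t-\mu)$, uniformly in $n$. □

## 4. The general Gibbs sampler

We now allow either case of § 2 and impose no moment condition on $k$. A region where $k$ is very large is rarely reached by the crossed pairs $(x_i,y_j)$. The original pairs $(x_i,y_i)$, however, visit it with the correct frequency. We therefore apply the correction only where $k$ is moderate. Combining draws from two densities in this way is the idea behind bridge sampling (Meng & Wong, 1996).

To set the scale of $k^*$, take a third segment $D$ and one further draw $x_*$. For a number $M>0$, define

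$$
I(x,y)=1\Big\{k^*(x,y)\leq\frac Mn\sum_{j\in D}k^*(x_*,y_j)\Big\}.
$$

Let $W$ be given by (2), with $k^*I$ in place of $k^*$.

**Definition 2.** *The truncated cross estimator is*

$$
\check\mu_M=\bar s_A+\frac1n\sum_{i\in B}I(x_i,y_i)\{t(x_i)-W\}.
$$

Its accuracy is governed by

$$
\varepsilon(M)=E_\pi\{\min(1,k/M)\},\qquad \varepsilon_t(M)=E_\pi\{t^2\min(1,k/M)\}.
$$

For square integrable $t$, both tend to zero as $M\to\infty$, by dominated convergence.

Let $U(t)$ now be the average of $kIt$ over $A\times B$, and put

$$
\Delta(t)=\bar s_A-\mu+\overline{(It)}_B-U(t).
$$

Then $\Delta(1)=\bar I_B-U(1)$. As $U(t)=WU(1)$, we have

$$
\check\mu_M-\mu=\Delta(t)-W\Delta(1). \tag{4}
$$

**Lemma 4·1.** *If $A$, $B$, $D$ and $x_*$ are independent and $E_\pi(t^2)<\infty$, then*

$$
E\{\Delta(t)^2\}\leq\frac{C\tau}n\Big(1+\frac{\tau M}n\Big)\{\varepsilon_t(M)+\varepsilon(M)E_\pi(t^2)\}.
$$

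*Proof.* Let $S=n^{-1}\sum_{j\in D}k(x_*,y_j)$. Then $I=1\{k\leq MS\}$ and $E(S)=1$.

First condition on $S$, and put

$$
r=t(1-I),\qquad r_1(y)=E_\pi(r\mid y),\qquad r_2(x)=E_\pi(r\mid x).
$$

The integral of $kIt$ against $\pi(x)$ is $s-r_1$, and its integral against $\pi(y)$ is $t-r_2$. Hence

$$
kIt=(s-r_1)+(t-r_2)-\{\mu-E_\pi(r)\}+h,
$$

where $h$ is degenerate and $E_0(h^2)\leq E_0(k^2It^2)=E_\pi(kIt^2)$. Substitution gives

$$
\Delta(t)=\{\overline{(r_1)}_A-E_\pi(r)\}-\overline{(r-r_2)}_B-\bar h_{AB}.
$$

Each of the three terms has mean zero. By Lemma 2·1,

$$
E\{\Delta(t)^2\mid S\}\leq\frac{30\tau}nE_\pi(t^2;\,k>MS)+\frac{75\tau^2}{n^2}E_\pi(t^2k;\,k\leq MS). \tag{5}
$$

The last expectation is at most $M\max(1,S)\varepsilon_t(M)$, and $E\{\max(1,S)\}\leq2$. The first expectation on the right is at most $2\varepsilon_t(M)+E_\pi(t^2)1\{S<\frac12\}$.

It remains to bound $\operatorname{pr}(S<\frac12)$. Define $S'\leq S$ by replacing $k$ with $k1\{k\leq M\}$. Given $x_*$, its mean is $1-\operatorname{pr}_\pi(k>M\mid x_*)$. By Markov's inequality, this mean is below $\frac34$ with probability at most $4\varepsilon(M)$. Lemma 2·1 also gives

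$$
E\{\operatorname{var}(S'\mid x_*)\}\leq5\tau n^{-1}E_\pi(k;\,k\leq M)\leq5\tau M\varepsilon(M)/n .
$$

Chebyshev's inequality now yields

$$
\operatorname{pr}(S<\tfrac12)\leq(4+80\tau M/n)\,\varepsilon(M). \tag{6}
$$

Taking expectations in (5) completes the proof. □

**Theorem 4·1.** *Consider either case of § 2, with $|t|\leq1$, and let $M=n/\tau\geq1$. If $A$, $B$, $D$ and $x_*$ come from independent stationary runs, then*

$$
E(\check\mu_M-\mu)^2\leq\frac CM\,E_\pi\{\min(1,k/M)\}. \tag{7}
$$

*If $\varepsilon(M)\leq\frac12$, this also holds when they come from one stationary run, with $n$ pairs skipped between neighbours. Any upper bound for $\tau$ may be used in place of $\tau$.*

*Proof.* The first claim follows from (4), Lemma 4·1 and $|W|\leq1$.

In a single run, the joint law of the four pieces is within $3\beta(n)$ of independence, and the squared error is at most $16$. Since $\operatorname{pr}_\pi(k>M)\leq\varepsilon(M)\leq\frac12$, Lemma 2·2 gives

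$$
\beta(n)\leq CMe^{-cM}\leq C/M^2 .
$$

This is absorbed in (7), because Jensen's inequality gives

$$
\varepsilon(M)\geq E_0\{k^2/(k+M)\}\geq1/(1+M).
$$

All the lemmas used remain true when $\tau$ is increased. □

In (7), $1/M$ is the usual order of the variance, and $\varepsilon(M)$ is the gain. The gain is large once $\log M$ exceeds the bulk of the distribution of $\log k$, whose mean is the mutual information. If $E_0(k^p)<\infty$ for some $1<p\leq2$, then $\varepsilon(M)\leq M^{1-p}E_0(k^p)$, and the mean squared error is $O(n^{-p})$.

Beating the root-$n$ rate requires neither a bound on $t$ nor knowledge of $\tau$.

**Theorem 4·2.** *Consider either case of § 2, with $\gamma<1$ and $E_\pi(t^2)<\infty$. Take $M=n$. Let $A$, $B$, $D$ and $x_*$ come from one stationary run, in any order, separated by gaps that tend to infinity. Then*

$$
n^{1/2}(\check\mu_M-\mu)\to0
$$

*in probability.*

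*Proof.* Lemma 2·2, applied with a sufficiently large fixed threshold, shows that $\beta(g)\to0$. We may therefore take the pieces to be independent. By Lemma 4·1, $\Delta(t)$ and $\Delta(1)$ are $o_p(n^{-1/2})$.

By (6),

$$
E(1-\bar I_B)\leq2\varepsilon(n)+\operatorname{pr}(S<\tfrac12)\to0,
$$

so $U(1)=\bar I_B-\Delta(1)\to1$ in probability. Also $E|U(t)|\leq E_\pi|t|$. Thus $W=O_p(1)$, and (4) gives the result. □

Convergence in probability is preserved by an absolutely continuous change of measure. Theorem 4·2 therefore holds for any starting distribution that is absolutely continuous with respect to the stationary one.

When $s$ cannot be computed, replace $\bar s_A$ by $\bar t_A$ in Definition 2, and average over the three cyclic assignments of the roles of $A$, $B$ and $D$. Call the result $\mu^\dagger$. It is a linear combination of the $t(x_i)$, with coefficients that sum to one and do not depend on $t$. In Case [2], $t$ may now be any function of all $d$ components.

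**Corollary 4·1.** *Under the conditions of Theorem 4·2, suppose that the gaps are also $o(n)$, and let $N$ be the total run length. Then $N^{1/2}(\mu^\dagger-\mu)$ is asymptotically normal with mean zero and variance*

$$
\operatorname{var}_\pi(t)-\operatorname{var}_\pi(s).
$$

*Proof.* By Theorem 4·2, $\mu^\dagger-\mu$ is the average of $t(x_i)-s(y_i)$ over the three segments, plus $o_p(N^{-1/2})$. These terms are stationary ergodic martingale differences with the stated variance. Restoring the $o(N)$ skipped terms has a negligible effect, and the martingale central limit theorem applies. □

Thus the dependence between successive draws lowers the asymptotic variance of $\mu^\dagger$, although it may delay the point at which the limit becomes accurate.

## 5. Optimality

We return to data augmentation. The data are four independent stationary runs of length $n$, together with the values of $t$ and $s$ at the sampled points. An estimator is any function of these data, and it may depend on $\pi$ in any way. Define

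$$
\mathcal R_n(\pi)=\inf_{\hat\mu}\ \sup_{|t|\leq1}E(\hat\mu-\mu)^2 .
$$

The lower bounds below also hold, with the same proofs, for a single run of length at most $7n$.

As in Bakhvalov (1959), we perturb $t$ independently on many small sets. An additional difficulty is that the exact values of $s$ could reveal $\mu$. The construction prevents this.

**Lemma 5·1.** *Let $1>g_1\geq\cdots\geq g_m\geq0$, and let the positive numbers $p_1,\ldots,p_m$ satisfy*

$$
p_j\leq\frac1{32},\qquad p_j(1-g_j)\leq\frac1{32n},\qquad\sum_jp_j\leq\frac12 .
$$

*There is a density $\pi$ whose $j$th canonical correlation is at most $g_j$ for $j\leq m$ and zero for $j>m$, and for which*

$$
\operatorname{pr}_\pi(k>2)\leq\sum_jp_j,\qquad \mathcal R_n(\pi)\geq\frac1{100}\sum_jp_j^2g_j^2 .
$$

*Proof.* Put $p_0=1-\sum_{j\geq1}p_j$, $g_0=0$ and $\kappa=\sum_{j\geq0}p_j(1-g_j)\geq\frac12$. Let $y=l$ and $x=(j,v)$. The variable $v$ is uniform on $[0,1)$ and independent of the labels $j,l\in\{0,\ldots,m\}$, which have joint probabilities

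$$
p_jg_j1\{j=l\}+\kappa^{-1}p_j(1-g_j)p_l(1-g_l).
$$

Both labels have distribution $p$, and $k\leq2$ unless $j=l\geq1$.

On functions of the label, the conditional expectation operator is $\operatorname{diag}(g_j)$ plus a nonnegative definite operator of rank one. Its largest eigenvalue is one. By interlacing, the remaining eigenvalues are nonnegative and at most $g_1,\ldots,g_m$, respectively. These are the canonical correlations.

We next put a prior on $t$. Let $t_1,\ldots,t_m$ be independent with density $30(\frac14-u^2)^2$ on $[-\frac12,\frac12]$, which has Fisher information $40$. Set $t(j,v)=t_j$ for $j\geq1$, and define

$$
t_0=-p_0^{-1}\sum_{j\geq1}p_j(1-g_j)t_j ,
$$

so that $|t_0|\leq\frac12$. Take a large integer $L$ and independent uniform variables $\omega_0,\ldots,\omega_{L-1}$ on $[0,1)$. Let $t(0,v)=1$ if the fractional part of $Lv+\omega_{\lfloor Lv\rfloor}$ is below $(1+t_0)/2$, and let $t(0,v)=-1$ otherwise. The mean of $t(0,v)$ over $v$ is exactly $t_0$. The choice of $t_0$ then gives

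$$
s(l)=g_lt_l,\qquad \mu=\sum_{j\geq1}p_jg_jt_j .
$$

The sampled points are independent of $t$. There are at most four starting points and at most $14n$ transitions. Each transition enters label $j$ from another label with probability at most $p_j(1-g_j)$. Hence a label $j\geq1$ is never visited with probability at least

$$
1-\tfrac4{32}-\tfrac{14}{32}=\tfrac7{16}.
$$

Independently of the labels, the sampled values of $\lfloor Lv\rfloor$ are distinct with probability tending to one as $L\to\infty$.

Condition on sampled points with this property, and on $t_j$ for the visited labels $j\geq1$. The only remaining data are at most $7n$ independent signs with mean $t_0$. Let $b$ be the vector with entries $p_jg_j$ over the unvisited labels $j\geq1$, and differentiate in direction $b$. The derivative of $\mu$ is $|b|^2$, and the prior has information $40|b|^2$. The squared derivative of $t_0$ is at most

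$$
4|b|^2\sum_{j\geq1}p_j^2(1-g_j)^2\leq\frac{|b|^2}{16n}.
$$

Each sign has information at most $\frac43$ about $t_0$, so the data have information at most $|b|^2$ in direction $b$.

The van Trees inequality (Gill & Levit, 1995) states that the Bayes risk for a linear function is at least its squared directional derivative, divided by the sum of the prior information and the expected data information. It applies because the prior density vanishes on the boundary of its support. The conditional Bayes risk is therefore at least $|b|^2/41$.

Finally, $E|b|^2\geq\frac7{16}\sum p_j^2g_j^2$ and $7/(16\times41)>1/100$. The result follows on taking $L$ large. □

**Theorem 5·1.** *Let $1>\gamma_1\geq\gamma_2\geq\cdots\geq0$ be any sequence. Let $\mathcal P$ be the class of densities with a compact conditional expectation operator whose canonical correlations are bounded termwise by this sequence. For $n\geq\tau_1$, with $J$ as in (1),*

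$$
\frac c{n^2}\sum_{j\leq J}\gamma_j^2\tau_j^2\ \leq\ \sup_{\pi\in\mathcal P}\mathcal R_n(\pi)\ \leq\ \frac6{n^2}\sum_{j\leq J}\gamma_j^2\tau_j^2 .
$$

*Proof.* We have $n\leq\sum_{j\leq J}\tau_j\leq2n$. Lemma 5·1 applies with $m=J$, $g_j=\gamma_j$ and $p_j=\tau_j/(32n)$, and gives the lower bound.

For the upper bound, fix $\pi\in\mathcal P$. Let $k_J$ and $s_J$ be the canonical expansions of $k$ and $s$, each truncated after $J$ nonconstant terms. Use the estimator $\bar s_A+\bar t_B-\overline{(k_Jt)}_{AB}$. Its error is

$$
\overline{(s-s_J)}_A-\bar h_{AB},
$$

with $h$ as in Lemma 3·2, and the two terms are uncorrelated. The second has variance at most $4\Psi_J/n^2$. The first has variance at most

$$
\frac{2\gamma_J^2\tau_J}n\leq\frac{2\gamma_J^2\tau_J}{n^2}\sum_{j\leq J}\tau_j\leq\frac{2\Psi_J}{n^2}.
$$

Both bounds increase when the canonical correlations of $\pi$ are replaced by the given sequence. □

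Three consequences follow.

1. The minimax risk is $o(1/n)$ if and only if $\gamma_j\to0$. Indeed, $\Psi_J/n$ is within a factor of two of a weighted average of $\gamma_1^2\tau_1,\ldots,\gamma_J^2\tau_J$.
2. The mixture estimator has variance at most $2\gamma_1^2\tau_1/n$. It is therefore optimal in order as long as $\gamma_J^2\tau_J$ is comparable with $\gamma_1^2\tau_1$.
3. If $\Psi<\infty$, the cross estimator is optimal in order as soon as $\Psi_J\geq\frac12\Psi$. Its mean squared error rate $n^{-2}$ cannot be improved uniformly over $\mathcal P$, even if only $\gamma_1$ is nonzero.

Between the last two regimes, the estimator in the proof requires the canonical functions. For classes defined by the distribution of $k$, the computable estimator of § 4 is optimal throughout.

**Theorem 5·2.** *Let $\tau\geq2$, $M=n/\tau$ and $4/M\leq\varepsilon\leq1$. Let $\mathcal Q$ be the class of densities with relaxation time at most $\tau$ and $\varepsilon(M)\leq\varepsilon$. Then*

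$$
c\,\varepsilon/M\leq\sup_{\pi\in\mathcal Q}\mathcal R_n(\pi)\leq C\varepsilon/M,
$$

*and $\check\mu_M$ attains the upper bound.*

*Proof.* The upper bound is Theorem 4·1. For the lower bound, apply Lemma 5·1 with $m=\lfloor\varepsilon M\rfloor$, $g_j^2=1-1/\tau$ and $p_j=1/(32M)$. The resulting density has $\varepsilon(M)\leq2/M+\varepsilon/32\leq\varepsilon$, so it belongs to $\mathcal Q$. Since $g_j^2\geq\frac12$ and $m\geq\frac12\varepsilon M$, its risk is at least $c\varepsilon/M$. □

## 6. The cost of computation

The cross estimators use of order $n^2$ evaluations of $k^*$. In a missing data problem, $\pi(x\mid y)$ often depends on the imputed data through a few sufficient statistics, and an evaluation is then far cheaper than an iteration. We now show that gains remain possible when evaluations and iterations are charged equally.

First, match the draws of $B$ with those of $A$ by a uniform random bijection $\sigma$, and use $w_i=k^*(x_i,y_{\sigma(i)})$ in (2). The resulting estimator $\check\mu_\sigma$ needs only $n$ evaluations.

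**Theorem 6·1.** *For data augmentation with $\Psi<\infty$, independent segments of length $n\geq2$, and $|t|\leq1$,*

$$
E(\check\mu_\sigma-\mu)^2\leq\frac4{n-1}\sum_j\gamma_j^2+\frac{16\Psi}{n^2}.
$$

*Proof.* Lemma 3·1 holds with $R(t)$ replaced by the average of $h_t$ over the matched pairs. Given the segments, this average has mean $R(t)$. Its variance is $(n-1)^{-1}$ times the mean square of the doubly centred array $h_t(x_i,y_j)$ (Hoeffding, 1951). Centring does not increase the mean square, and

$$
E_0(h_t^2)\leq E_0\{(k-1)^2\}=\sum_j\gamma_j^2 .
$$

Conclude as in Theorem 3·1. □

The leading term does not involve the relaxation time. This is useful when slow mixing is due to a few canonical correlations close to one.

Second, the conditional densities supply control variates. Let $u_1,u_2,\ldots$ be independent draws from $\pi(x)$, independent of the run. Each $k^*(u_i,y)$ has mean $1/Z$ under $\pi(y)$. If $\sum c_i=0$, it follows that

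$$
\frac1n\sum_{j\in A}\Big\{s(y_j)-\sum_{i=1}^mc_ik^*(u_i,y_j)\Big\} \tag{8}
$$

is unbiased for $\mu$. Let $\rho_m$ be the least variance under $\pi(y)$ of the expression in braces. With the best coefficients, (8) has variance at most $5\tau\rho_m/n$ and costs of order $mn$.

For fixed $m$, redundant control variates can be discarded and the coefficients estimated consistently by least squares on $\lceil n^{1/2}\rceil$ draws. This changes (8) by $o_p(n^{-1/2})$, at asymptotically negligible cost.

**Theorem 6·2.** *In either case of § 2, if $E_0\{k^2(1+t^2)\}<\infty$, then $m\rho_m\to0$ in probability. Hence the product of the variance and the cost of (8) tends to zero in probability as $m\to\infty$.*

*Proof.* Work in the Hilbert space $L^2\{\pi(y)\}$. The random element

$$
G(u)=\{t(u)-\mu\}k(u,\cdot)
$$

has a finite second moment and mean $s-\mu$. Let $V_r$ be the span of $k(u_1,\cdot),\ldots,k(u_r,\cdot)$. An infinite independent sample is almost surely dense in the support of its distribution. By dominated convergence, the expected squared distance $\delta_r$ from $G(u_{r+1})$ to $V_r$ tends to zero.

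Take $r=\lfloor m/2\rfloor$. The average of $G(u_{r+1}),\ldots,G(u_{2r})$ lies in $V_m$. Its difference from $s-\mu$ has expected squared distance at most $\delta_r/r$ from $V_r$. Hence some $v=\sum c_ik(u_i,\cdot)$ satisfies

$$
\|s-\mu-v\|=o_p(m^{-1/2}).
$$

Moreover $|\sum c_i|=|E_\pi(v)|\leq\|s-\mu-v\|$. Subtracting $(\sum c_i)k(u_1,\cdot)$ therefore enforces the constraint and keeps the error of the same order. The factor $Z$ is absorbed into the coefficients. □

## 7. An example

Let $(x,y)$ be jointly normal, and let $\lambda_1,\ldots,\lambda_p<1$ be the squared linear canonical correlations. In a missing data problem these are the fractions of missing information. By the Hermite expansion, the $\gamma_j^2$ are the nonconstant monomials in the $\lambda_a$. Since $u/(1-u)^2=\sum_rru^r$,

$$
\Psi=\sum_{r=1}^\infty r\Big\{\prod_{a=1}^p(1-\lambda_a^r)^{-1}-1\Big\}.
$$

The probability of any measurable set of values of $x$ is thus estimated with error of order $1/n$. The constant depends on the dimensions of $x$ and $y$ only through the $\lambda_a$.

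For a numerical comparison, take the collapsed scheme in § 6 of Liu et al. (1994), where $x$ and $y$ are standard normal, $\lambda_1=0{\cdot}1$ and $t(x)=x$. The normalized Hermite polynomials satisfy $xe_j=(j+1)^{1/2}e_{j+1}+j^{1/2}e_{j-1}$. The variance of (3) is therefore

$$
\sum_{j\geq1}(0{\cdot}1)^j(j+1)v_jv_{j+1}+\sum_{j\geq2}(0{\cdot}1)^jjv_jv_{j-1}\doteq0{\cdot}313 .
$$

From one run of length $3n$, the cross estimator has asymptotic variance $0{\cdot}313/n^2$. The mixture estimator based on the whole run has asymptotic variance $0{\cdot}122/(3n)$. The ratio is about $0{\cdot}13n$, or $130$ for a run of $3000$ iterations. Replacing the empirical estimator by the mixture estimator gains a fixed factor of ten in this example, whereas the further gain from the cross estimator grows in proportion to the run length.
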